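\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theoremrep}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\SVal}{\mathit{SVal}_V}

\title{A Pretty Short Proof for the\\ Two-Round Benaloh Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
In Benaloh challenge, a voter who distrusts her encryption device may test a
ballot instead of casting it. Jamroga studied the resulting game when at most
one test is allowed, and a test costs the voter less than being cheated. He
proved that, if the device best responds and breaks ties against her, then she
has no optimal strategy, but can approach a value higher than her Nash payoff.
His proof relies on a characterization of Nash equilibrium and on a complete
description of her payoff against best response.

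Here, we obtain the full theorem without either ingredient, from two one-line
bounds on what the voter loses.
\end{abstract}

\section{Introduction}

\emph{Benaloh challenge}~\cite{Benaloh06,Benaloh07} protects a voter from a
device that might encrypt the wrong vote. Once the ciphertext is fixed, she
either casts it, or has it opened and starts over. Since the device does not
know which will happen, every attempt at fraud carries a risk.

Culnane and Teague~\cite{CT16} turned this interaction into an inspection game,
and argued that it leaves the voter without a sensible auditing policy.
Jamroga~\cite{Jamroga23} replied that the voter should be seen as a Stackelberg
leader. His main result~\cite[Theorem~5]{Jamroga23} concerns the game with two
rounds, an audit cost below the penalty for being cheated, and ties broken
against the voter. It says that: (1) she has no optimal strategy, (2) the
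supremum of her guaranteed payoffs is given by an explicit formula, (3) the
supremum exceeds her Nash payoff, and (4) it is positive if the attacker fears
detection enough.

In this paper, we give a simpler proof of all four statements. It rests on two
observations about the voter's \emph{loss}, measured from an honest vote cast at
once. Let $K$ be the loss in her worst outcome, and $\tau<\frac12$ the audit
rate at which the device starts to postpone its attack. First, a rational device
that postpones costs her at least $\tau K$. Secondly, a rational device that
attacks at once costs her more than $K/2$. These bounds apply to \emph{every}
best response of the device, and therefore to Stackelberg and Nash play alike.
In particular, we can compare the two without finding the Nash equilibrium.

Independently, we give a short proof of the characterization of Nash
equilibrium for any finite number of rounds~\cite[Theorem~1]{Jamroga23}. Both
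proofs start from the payoff table and use no outside theorem.

\para{Related work.}
The closest work is~\cite{Jamroga23}, and we know of no other proof of its main
theorem. We keep its first step, the device's threshold. The fact that
$\tau<\frac12$ also appears there, where it serves to resolve a tie. A detailed
comparison is given in Section~\ref{sec:compare}.

The benefit of commitment for an inspector goes back to
Maschler~\cite{Maschler66}; see also~\cite{ASZ02,Stengel16}. Von Stengel and
Zamir~\cite{SZ10} treat commitment in general bimatrix games. From this
literature we borrow the ideas of considering each pure reply on the region
where it is optimal, and of inducing a reply by a small change of the leader's
strategy. Leonardos and Melolidakis~\cite[Proposition~3.6]{LM16} show that, in a
nondegenerate game, commitment strictly improves on a completely mixed
equilibrium in which the leader's strategy is not maximin. That gives another
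route to statement~(3), after checking these hypotheses. Our argument needs no
such checks.

\section{Benaloh Games}\label{sec:games}

We begin with the model of~\cite{CT16}, in the form used in~\cite{Jamroga23}.
Then, we specialize it to two rounds.

\subsection{Casting, Auditing, and Cheating}

Fix the number of rounds $N\ge1$. The voter $V$ picks the round
$i\in\{1,\dots,N\}$ in which she casts, auditing in all the earlier ones. The
device $D$ picks the round $j\in\{1,\dots,N,\infty\}$ of its first false
encryption, where $\infty$ stands for never. The payoffs are:
\[
\begin{array}{c|c|c|l}
 & u_V(i,j) & \ u_D(i,j)\ & \ \text{Outcome}\\ \hline
i<j\ & S-(i-1)c & 0 & \ \text{the intended vote is cast}\\
i=j\ & \ -F-(i-1)c\ & s & \ \text{a false vote is cast}\\
i>j\ & -jc & -f & \ \text{the fraud is detected}
\end{array}
\]
Here, $S$ and $F$ are the voter's reward and penalty, $s$ and $f$ are those of
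the device, and $c$ is the cost of an audit.\footnote{In~\cite{Jamroga23}, the
parameters $N,S,F,s,f,c$ are called $n_{max}$, $\mathit{Succ}_V$,
$\mathit{Fail}_V$, $\mathit{Succ}_D$, $\mathit{Fail}_D$, $c_{audit}$.}
As in~\cite{Jamroga23}, we assume throughout that
\[
S,F,s,f,c>0\qquad\text{and}\qquad c<F .
\]
We also write $K=S+F+c$.

Note that $j=\infty$ is never a best response. It pays $0$, whereas cheating in
the last round in which the voter casts with positive probability has a positive
expected payoff. Thus, we can omit $j=\infty$ without affecting best responses
or equilibria.

\subsection{Two Rounds: Counting the Losses}\label{sec:losses}

For $N=2$, the voter audits with some probability $t$. The device cheats
\emph{early} ($j=1$) with some probability $q$, and \emph{late} ($j=2$)
otherwise.\footnote{In the notation of~\cite{Jamroga23}, $t=1-p^V$ and $q=p^D$.}
We call $S-u_V$ the voter's \emph{loss}. The game now looks as follows:
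\[
\begin{array}{l|cc}
\text{Loss of }V\ & \ \text{early}\ & \ \text{late}\\ \hline
\text{cast at once}\ & S+F & 0\\
\text{audit} & S+c & K
\end{array}
\qquad\qquad
\begin{array}{l|cc}
\text{Payoff of }D\ & \ \text{early}\ & \ \text{late}\\ \hline
\text{cast at once}\ & s & 0\\
\text{audit} & -f & s
\end{array}
\]

\section{Intermezzo: The Little Game Theory That We Need}

\para{Best responses and Nash equilibrium.}
We write $Eu_V$ and $Eu_D$ for the expected payoffs. A randomized strategy is a
\emph{best response} if it maximizes the player's expected payoff against the
strategy of the opponent. By linearity, this happens exactly when every pure
strategy that it uses is a best response. A \emph{Nash equilibrium} is a pair of
mutual best responses.

\para{Stackelberg value.}
In the two-round game, let $BR_D(t)$ be the set of the device's best responses
to $t$. Following~\cite{Jamroga23}, the \emph{Stackelberg value} is
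\[
\SVal\ =\ \sup_{t\in[0,1]}\ \inf_{q\in BR_D(t)} Eu_V(t,q).
\]
A (generalized) \emph{Stackelberg equilibrium}~\cite{Leitmann78} for $V$ is a
strategy $t$ that attains the supremum.

\section{A Shortcut to Nash}\label{sec:nash}

We first look at simultaneous play. The voter's strategy below was found
in~\cite[Theorem~1]{Jamroga23}. Readers interested only in the main theorem can
skip this section, as nothing later depends on it.\footnote{Complete proofs of
both theorems are given in Appendix~\ref{sec:proofs}.}

\begin{restatable}{theoremrep}{nashthm}\label{thm:nash}
For every finite $N\ge1$, the Benaloh game has exactly one Nash equilibrium in
mixed strategies. In it, both players give positive probability to every round,
and the voter casts in round $n$ with probability
\[
\frac{(1-R)R^{n-1}}{1-R^N},\qquad\text{where } R=\frac{s}{s+f}.
\]
\end{restatable}

The idea is to ask what each player gains by waiting one more round. The
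voter's gain shows that the device must use the last round, and then each of the
preceding ones. Setting the gains to zero constructs the equilibrium, so Nash's
existence theorem is not needed.\footnote{This also repairs a step in the proof
of~\cite[Lemma~1]{Jamroga23}, which takes cheating in a round where the voter
never casts to be a best response. Such a choice pays at most $0$, and is never
optimal. The lemma itself is true.}

\section{A Shortcut to Stackelberg}\label{sec:stackelberg}

We now turn to the main theorem. From here on, $N=2$ and
\[
\tau\ =\ \frac{s}{2s+f}\ \in\ \Bigl(0,\frac12\Bigr).
\]

\subsection{How Little Can the Voter Lose?}

The argument is already visible in the running example of~\cite{Jamroga23}.

\begin{example}
Let $S=2$, $F=3$, $c=1$, $s=1$, $f=4$, so that $K=6$ and $\tau=\frac16$. The
device is willing to cheat late when $t\ge\frac16$, and the voter then loses
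$6t\ge1$. It is willing to cheat early when $t\le\frac16$, and she then loses
$5-2t$, which is more than $K/2=3$. Thus, she can bring her worst-case loss
arbitrarily close to $1$, but not to $1$ itself. In a Nash equilibrium the
device must sometimes cheat early, or else she would never audit. Hence, she
loses more than $1$ there, too.
\end{example}

The same reasoning proves~\cite[Theorem~5]{Jamroga23} in general. We state it
with an explicit inequality in point~4, in place of the original condition
$f\gg s$.

\begin{restatable}{theoremrep}{mainthm}\label{thm:main}
In the Benaloh game with $N=2$:
\begin{enumerate}
\item No randomized strategy of the voter is a Stackelberg equilibrium.
\item $\displaystyle \SVal\ =\ S-\tau K\ =\ \frac{s(S-F-c)+fS}{2s+f}$.
\item $\SVal>Eu_V(t,q)$ for every Nash equilibrium $(t,q)$.
\item If $a>0$, $S\ge aF$, and $f/s\ge 2/a-1$, then $\SVal>0$.
\end{enumerate}
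\end{restatable}

The proof also provides the approximating strategies. For
$0<\epsilon\le(1-\tau)K$, auditing with probability $\tau+\epsilon/K$ obtains
exactly $\SVal-\epsilon$ against best response.

\subsection{What Has Become Simpler?}\label{sec:compare}

\para{No analysis of the payoff curve.}
The original proof determines the guaranteed payoff on all of $[0,1]$, including
the worst of the tied responses at the threshold~\cite[Lemma~4]{Jamroga23}. It
then checks the monotonicity of both branches and compares them at the jump. We
dispose of the whole interval $t\le\tau$, threshold included, by showing that
\emph{one} best response costs the voter more than $K/2$. All that remains is
the function $tK$ on $(\tau,1]$.

\para{No computation of the equilibrium.}
For point~3, the original proof identifies the threshold with the voter's Nash
strategy, and uses the full support of the device's strategy. These facts come
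from Lemmas~1 and~2 and Theorems~1, 2, and~4 of~\cite{Jamroga23}. For two
rounds, one could shorten that chain by solving the $2\times2$ game directly.
Our inequality does not require even this: it is enough to exclude $q=0$, and
to reuse the bounds that gave points~1 and~2.

\para{No passage to the limit.}
Point~4 was originally obtained by letting $s/f$ tend to $0$. Reading off the
sign of the numerator is shorter, and says how large $f/s$ has to be.

\section{Conclusions, or Why Does Commitment Pay?}

We have reproved Jamroga's theorem on the two-round Benaloh game directly from
the payoffs. The reasons behind it can be put in three sentences:
\begin{enumerate}
\item Against a best-responding device, the voter always loses at least
  $\tau K$ in expectation.
\item She loses strictly more whenever such a device cheats early with positive
  probability, as it does in Nash equilibrium.
\item By committing to an audit rate just above $\tau$, she rules out early
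  cheating and comes arbitrarily close to the bound.
\end{enumerate}

\para{Discussion and future work.}
Like the original result, Theorem~\ref{thm:main} concerns one voter, at most one
audit, and commonly known payoffs. It would be useful to know whether similar
bounds on the loss remain informative when the voter has only an estimate of the
ratio $f/s$.

\clearpage
\appendix

\section{Formal Proofs}\label{sec:proofs}

The two proofs are independent of each other.

\subsection{Proof for Section~\ref{sec:nash} (A Shortcut to Nash)}

\nashthm*

\begin{proof}
Let $x_n$ and $y_n$ be the probabilities that the voter and the device,
respectively, pick round $n\in\{1,\dots,N\}$. For $1\le n<N$, the payoff table
gives
\begin{align}
Eu_D(x,n+1)-Eu_D(x,n) &= (s+f)\,x_{n+1}-s\,x_n, \label{eq:D}\\
Eu_V(n+1,y)-Eu_V(n,y) &= (F-c)\,y_n-K\,y_{n+1}-c\sum_{j=n+2}^{N}y_j .
  \label{eq:V}
\end{align}

Suppose that $(x,y)$ is a Nash equilibrium. The device can obtain a positive
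payoff (Section~\ref{sec:games}), while cheating in a round with $x_n=0$ pays at
most $0$. Thus, $y_n>0$ implies $x_n>0$, so that casting in round $n$ is a best
response to $y$.

Let $m$ be the last round with $y_m>0$. If $m<N$, then~\eqref{eq:V} is positive
for $n=m$, although casting in round $m$ is optimal. Hence, $y_N>0$. Next, if
$y_{n+1}>0$, then casting in round $n+1$ is optimal, so~\eqref{eq:V} is
nonnegative, which forces $y_n>0$. By downward induction, all $y_n$ are
positive, and so are all $x_n$.

It follows that all the differences~\eqref{eq:D} and~\eqref{eq:V} vanish.
Conversely, any pair of distributions for which they vanish is an equilibrium,
as both players are then indifferent between all rounds. The vanishing
of~\eqref{eq:D} means that $x_{n+1}=Rx_n$, which gives the stated distribution.
The vanishing of~\eqref{eq:V} determines $y_{N-1},\dots,y_1$ in turn as positive
multiples of $y_N$, which gives exactly one distribution $y$.
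\qed
\end{proof}

\subsection{Proof for Section~\ref{sec:stackelberg} (A Shortcut to Stackelberg)}

\mainthm*

\begin{proof}
Against the audit probability $t$, cheating early pays the device $(1-t)s-tf$,
and cheating late pays $ts$. The difference is $(2s+f)(\tau-t)$. Thus,
\emph{late} is a best response iff $t\ge\tau$, and \emph{early} is one iff
$t\le\tau$. In these two cases, the voter's expected loss is
\begin{align}
\text{late, } t\ge\tau:\quad & tK\ \ge\ \tau K, \tag{L}\label{eq:late}\\
\text{early, } t\le\tau:\quad &
  S+(1-t)F+tc\ \ge\ S+\tfrac12(F+c)\ >\ \tfrac12K\ >\ \tau K,
  \tag{E}\label{eq:early}
\end{align}
where~\eqref{eq:early} uses $t\le\tau<\frac12$ and $c<F$.

\smallskip\noindent
\underline{Ad 1 \& 2}:
For $t\le\tau$, the worst loss against a best response exceeds $\tau K$
by~\eqref{eq:early}. For $t>\tau$, the only best response is \emph{late}, and
the loss is $tK$. Hence, the infimum over $t$ of the worst loss is $\tau K$, and
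it is not attained. Subtracting from $S$ gives both claims.

\smallskip\noindent
\underline{Ad 3}:
A Nash equilibrium has $q>0$, because the voter's only best response to $q=0$ is
$t=0$, to which \emph{late} is not a best response. As the device uses only best
responses, the equilibrium loss is an average of losses covered
by~\eqref{eq:late} and~\eqref{eq:early}, with positive weight on the latter.
Hence, it exceeds $\tau K$.

\smallskip\noindent
\underline{Ad 4}:
By $S\ge aF$ and $c<F$, the numerator in point~2 satisfies
\[
(s+f)S-s(F+c)\ >\ \bigl((s+f)a-2s\bigr)F\ \ge\ 0 ,
\]
the last inequality being equivalent to $f/s\ge2/a-1$.
\qed
\end{proof}

\begin{remark}
The original statement of point~3 refers to \emph{the} Nash equilibrium. Its
existence and uniqueness can also be seen without Theorem~\ref{thm:nash}. If
$t>\tau$, the device replies with $q=0$, to which the voter replies with $t=0$.
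If $t<\tau$, the replies are $q=1$ and then $t=1$. So only $t=\tau$ is possible.
There, every $q$ is a best response, and we get an equilibrium iff the voter is
indifferent, i.e., $q(F-c)=(1-q)K$. This equation has exactly one solution in
$[0,1]$.
\end{remark}

\end{document}
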